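\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{a4wide}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\Var}{Var}

\title{When do pairs and triples of sites determine\\ spatial tail dependence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models for spatial extremes are usually fitted and checked on pairs of sites and then applied to events involving many sites. We ask when low-dimensional margins determine the whole dependence structure. Every storm (moving maximum) process on $\RR^m$ whose shape vanishes at infinity is determined among all max-stable fields by its trivariate margins, and pairs are not always enough. For mixtures of $N$ compactly supported, almost everywhere continuous shapes, the order needed in the worst case is $\log_2 N+O(1)$. Among stationary fields in dimension $m\ge2$, pairs suffice for continuous log-concave shapes whose level sets are dilates of one convex body. This follows from a sharp inequality: such a storm process uniquely minimizes the integrated tail correlation, given the behaviour of neighbouring pairs. In the plane, again among stationary fields, pairs also suffice for Student shapes with finite variance and for bounded, positive, elliptical unimodal shapes with super-exponential decay. In contrast, no finite order determines a Brown--Resnick process with a power variogram of exponent below two. Consistency results for rank-based estimation and model checking on growing, increasingly dense grids follow.
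\end{abstract}

\noindent\textbf{Keywords:} identifiability; isoperimetric inequality; max-stable process; moving maxima; Smith model; stable tail dependence function

\section{Introduction}

The quantities of interest in spatial extremes involve many sites at once, a typical one being the probability that a high level is exceeded somewhere in a region. Inference, however, is mostly based on two sites at a time. This holds for pairwise likelihood \citep{padoan} and for the rank-based M-estimator of \citet{ekks}, which matches integrals of bivariate stable tail dependence functions. Rank-based M-estimation has since been extended to asymptotic independence \citep{lalancette} and to growing dimension \citep{bucher}. The efficiency gained from triples and larger groups of sites was studied by \citet{huser} and \citet{castruccio}.

In these methods, the passage from pairs to many sites rests on the model. \citet{ekks} assume that the full stable tail dependence function belongs to a parametric family and that the pairs identify the parameter. They assess the fit on pairs as well, a check already proposed for storm processes by \citet{dhp}. Suppose that the fit is perfect for every pair. Can the model still be wrong about a region?

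Several partial answers are available. The tail correlation function, which retains one number per pair, is shared by very different processes \citep{strokorb}. For H\"usler--Reiss laws at finitely many sites, the order of the margins that determine the law was found recently \citep[Section~4]{hrbs}. For the model of \citet{smith} at finitely many sites that span $\RR^m$ affinely, that order is $m+1$. For storms that are indicators of sets, the pairs carry the covariogram, which identifies a planar convex body among convex bodies up to translation and reflection \citep{averkov}. Triple correlations identify a compactly supported function among such functions up to translation; see \citet{jaming}. In the last two results the competitor is another single shape. A general max-stable competitor is a mixture of arbitrary shapes and need not be stationary. Finally, in the theory of statistical experiments, comparison through pairs is classical for families with monotone likelihood ratio \citep{torgersen}, a notion that relies on the order of the real line.

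The purpose of this paper is to determine how many sites at a time are needed for storm processes, with no model imposed on the competitor. Our first result is that three suffice in every dimension, for every shape that vanishes at infinity. No smoothness, symmetry or unimodality is required, and three cannot be replaced by two. If each storm has one of $N$ compactly supported, almost everywhere continuous shapes, the number needed in the worst case lies between $\lfloor\log_2N\rfloor+1$ and $\lfloor\log_2N\rfloor+6$.

Our second result is that, among stationary fields, pairs suffice for three classes of shapes. These contain the Smith model, the planar exponential model of \citet{dhp}, and their planar $t$-model when its variance is finite. For continuous log-concave shapes whose level sets are dilates of one convex body, less is needed: the pairs at vanishing distance, together with the integral of the tail correlation function. This is the equality case of a sharp inequality for stationary max-stable fields.

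These conclusions are special to storm processes with few shapes. In the Brown--Resnick family fitted by \citet{ekks}, the Smith model is the only member determined by margins of some finite order.

The proofs borrow several ideas. The argument for triples combines Wiener's theorem on translates with a version of the flat extension principle for moment problems \citep{curto}. The logarithmic order for mixtures has a finite counterpart in \citet{kahle}. The argument for pairs uses convex symmetrization \citep{alvino}, in the spirit of the sharp Nash inequality of \citet{carlen}, and its last step follows the pattern of \citet{brothers}. The Brown--Resnick counterexample is inspired by the weak Brownian motions of \citet{follmer}.

Section~\ref{sec:background} introduces the notation and Section~\ref{sec:main} states the main results. Section~\ref{sec:models} applies them to the usual spatial models. Consequences for rank-based inference are given in Section~\ref{sec:inference}. The main proofs are collected in Appendix~\ref{sec:proofs}.

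\section{Background}\label{sec:background}

\subsection{Max-stable fields}

By a \emph{field} we mean a max-stable random field $Z$ on $\RR^m$ that has unit Fr\'echet margins and is continuous in probability. There is then a jointly measurable process $W\ge0$, continuous in $L^1$ and with $\EE W(s)=1$, such that for sites $s=(s_1,\dots,s_d)$ and $x\in[0,\infty)^d$,
\[
 \ell_s(x)\coloneqq-\log\Pr[Z(s_j)\le 1/x_j,\ j=1,\dots,d]=\EE\max_j x_jW(s_j);
\]
see \citet{dehaan}. The functions $\ell_s$ are the stable tail dependence functions of $Z$. By inclusion--exclusion, knowing them for all $q$-tuples of sites, repetitions allowed, is equivalent to knowing
\[
 R_s(x)\coloneqq\EE\min_j x_jW(s_j)
\]
for all $q$-tuples. Since $\EE|W(s_j)-W(t_j)|=2\{\ell_{s_j,t_j}(1,1)-1\}$, we have
\begin{equation}\label{eq:lip}
 |\ell_s(x)-\ell_t(x)|\le2\sum_{j=1}^dx_j\{\ell_{s_j,t_j}(1,1)-1\}.
\end{equation}

For a countable set $T\subset\RR^m$, put $E_T=[0,\infty)^T\setminus\{0\}$. The exponent measure $\nu$ of $Z$ on $E_T$ is the image of $\Pr\otimes\mathrm{d}w$, $w>0$, under $(W(s)/w)_{s\in T}$. It satisfies
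\begin{equation}\label{eq:nu}
 \nu\{y: y(s_j)>1/x_j,\ j=1,\dots,d\}=R_s(x).
\end{equation}

The laws of $(Z(s_1),\dots,Z(s_q))$, for all sites $s_1,\dots,s_q\in\RR^m$, are the \emph{margins of order $q$}. They \emph{determine} $Z$ in a class of fields if every member of the class with the same margins of order $q$ has the law of $Z$. Continuity in probability is a property of pairs, so for $q\ge2$ it is no restriction on the competitor.

\subsection{Storm processes}

Let $f$ be a probability density on $\RR^m$ and let $\{(c_i,w_i)\}$ be a unit rate Poisson process on $\RR^m\times(0,\infty)$. The \emph{storm process} with shape $f$ is $Z_f(s)=\max_i f(s-c_i)/w_i$. If the shapes are instead independent copies of a random probability density $F$, we obtain a \emph{mixed storm process}, for which
\begin{equation}\label{eq:m3}
 \ell_s(x)=\EE\int_{\RR^m}\max_jx_jF(s_j-c)\diff c .
\end{equation}
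These fields are stationary. We write $|E|$ for the Lebesgue measure of a set $E$, and $W^{1,1}$ for the space of integrable functions with integrable weak gradient.

\section{Determination by low-dimensional margins}\label{sec:main}

\subsection{Triples}

\begin{thm}[Triples]\label{thm:triples}
Let $m\ge1$ and let $f$ be a probability density on $\RR^m$ such that $f(s)\to0$ as $|s|\to\infty$. Then $Z_f$ is determined among all fields by its margins of order three.
\end{thm}

The order is best possible. Let $\eta$ be a smooth probability density whose support has diameter less than $1/2$, and let $e$ be a unit vector. For $I\subset\mathbb{Z}$ finite, put $\eta_I=\sum_{j\in I}\eta(\cdot-je)$. The supports of the summands are disjoint, so the bivariate margins of the storm process with shape proportional to $\eta_I$ depend only on the multiset of differences of $I$. They therefore agree for $I=\{0,1,3\}$ and $I=\{0,2,3\}$. But $R_{0,e,3e}(1,1,1)$ is positive in the first case and zero in the second.

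When storms come in several shapes, the order grows logarithmically.

\begin{thm}[Several shapes]\label{thm:mixtures}
Let $m\ge1$ and let $F$ in \eqref{eq:m3} take at most $N$ values, each compactly supported and continuous almost everywhere. Then the mixed storm process is determined among all fields by its margins of order $\lfloor\log_2N\rfloor+6$. For every $N\ge2$, two different processes of this type have the same margins of order $\lfloor\log_2N\rfloor$.
\end{thm}

\subsection{Pairs}

In this subsection $m\ge2$. We use two summaries of the pairs of a stationary field. The first is the integral of the tail correlation function,
\[
 A(Z)\coloneqq\int_{\RR^m}R_{0,h}(1,1)\diff h=\int_{\RR^m}\{2-\ell_{0,h}(1,1)\}\diff h\in(0,\infty].
\]
For a mixed storm process, it is the mean volume of the set where a storm exceeds a fixed level, given that the storm does so at the origin.

The second summary involves neighbouring sites only. A probability measure $\lambda$ on $\RR^m$ with finite first moment is the \emph{slope law} of $Z$ if
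\begin{equation}\label{eq:slope}
 \lim_{\tau\downarrow0}\frac{\ell_{0,\tau h}(1+\tau b,1)-1}{\tau}=\int\max(b,h\cdot p)\,\lambda(\mathrm{d}p),\qquad h\in\RR^m,\ b\in\RR .
\end{equation}
It is unique if it exists, by the Cram\'er--Wold theorem. Suppose that \eqref{eq:m3} holds with $F\in W^{1,1}$ and $\EE\int|\nabla F|<\infty$. Difference quotients of $F$ then converge in $L^1$, and $\nabla F=0$ almost everywhere on $\{F=0\}$. Hence the slope law exists and is the law of $\nabla F(S)/F(S)$, where $S$ has density $F$ given $F$.

Let $K$ be a convex body with the origin in its interior, not necessarily symmetric, and let $\norm{s}_K=\inf\{r>0:s\in rK\}$. We consider probability densities
\begin{equation}\label{eq:shape}
 f(s)=\phi(\norm{s}_K),\qquad \phi:[0,\infty)\to[0,\infty)\text{ non-increasing},
\end{equation}
under one of the following conditions:
\begin{itemize}
\item[(C1)] $\phi$ is continuous and log-concave;
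\item[(C2)] $\phi(r)$ is proportional to $(a+r^m)^{-\beta}$, where $a>0$ and $\beta>2$;
\item[(C3)] $m=2$, $K$ is a centred ellipse, $\phi$ is positive, and $\phi(r+\eps)/\phi(r)\to0$ as $r\to\infty$ for every $\eps>0$.
\end{itemize}
In each case $A(Z_f)$ is finite. Under (C1) or (C2), $f\in W^{1,1}$.

\begin{thm}[Sharp inequality]\label{thm:ineq}
Let $m\ge2$ and let $f$ satisfy \eqref{eq:shape} and (C1). If a stationary field $Z$ has the same slope law as $Z_f$, then
\[
 A(Z)\ge A(Z_f),
\]
with equality if and only if $Z\eqd Z_f$.
\end{thm}

Every non-degenerate isotropic slope law is covered. This is a consequence of the moment measure theorem of \citet{cek}.

\begin{cor}\label{cor:iso}
Let $m\ge2$ and let the stationary field $Z$ have a rotation invariant slope law $\lambda\ne\delta_0$. There is a unique radially symmetric, continuous, log-concave density $f$ such that $Z_f$ has slope law $\lambda$. Moreover, $A(Z)\ge A(Z_f)$, with equality if and only if $Z\eqd Z_f$.
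\end{cor}

\begin{thm}[Pairs]\label{thm:pairs}
Let $m\ge2$ and let $f$ satisfy \eqref{eq:shape} and one of (C1), (C2) and (C3). Then $Z_f$ is determined among all stationary fields by its margins of order two.
\end{thm}

We do not know whether stationarity can be dropped throughout Theorem~\ref{thm:pairs}, or whether its conclusion holds for every continuous log-concave shape. Triples suffice in both situations, by Theorem~\ref{thm:triples}.

\section{Spatial models}\label{sec:models}

\subsection{The Smith and de Haan--Pereira models}

The Smith model is the storm process whose shape is the $\mathcal{N}_m(0,\Sigma)$ density. It satisfies (C1), and its slope law is $\mathcal{N}_m(0,\Sigma^{-1})$. For $m=2$, Theorem~\ref{thm:ineq} says that every stationary field with this slope law satisfies
\[
 \int_{\RR^2}\{2-\ell_{0,h}(1,1)\}\diff h\ge4\pi\sqrt{\det\Sigma},
\]
and that only the Smith model attains the bound.

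The planar exponential model of \citet{dhp} satisfies (C1), with $K$ a square. Their planar $t$-model has a shape proportional to $(a+|s|^2)^{-\beta}$ with $\beta>1$. It satisfies (C2) when $\beta>2$, that is, when the shape has finite variance. For $1<\beta\le2$ our results give determination by triples only.

\subsection{The Brown--Resnick process}

The Brown--Resnick process \citep{kabluchko} has $W(s)=\exp\{G(s)-\Var G(s)/2\}$, where $G$ is a centred Gaussian field with stationary increments. Its law depends only on the semi-variogram $\gamma$ of $G$. \citet{ekks} use $\gamma(h)=|Vh|^\alpha$, with $V$ an invertible matrix and $0<\alpha\le2$. The value $\alpha=2$ gives the Smith model.

\begin{prop}\label{prop:br}
If $0<\alpha<2$, then for every $q\ge2$ there is a stationary field that has the same margins of order $q$ as the Brown--Resnick process but a different law.
\end{prop}

For $\alpha<2$, therefore, checking margins of a fixed order cannot by itself confirm the full model.

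\section{Rank-based inference}\label{sec:inference}

The results above involve all pairs or triples in $\RR^m$, whereas data come from finitely many sites. We now show that the conclusions hold approximately on large, dense grids.

Let $X_1,\dots,X_n$ be independent copies of a random process $X$ on $\RR^m$ with continuous marginal distribution functions $H_s$. They are observed at the $d_n$ points of $\GG_n=\delta_n\mathbb{Z}^m\cap[-L_n,L_n]^m$, where $\delta_n\to0$ and $L_n\to\infty$. Assume that the limits
\begin{equation}\label{eq:doa}
 \ell^X_s(x)=\lim_{t\downarrow0}t^{-1}\Pr\bigl[1-H_{s_j}(X(s_j))\le tx_j\text{ for some }j\bigr]
\end{equation}
exist and are the stable tail dependence functions of a field $Z^X$. Let $\mathrm{rk}_i(s)$ be the rank of $X_i(s)$ among the observations at $s$. As in \citet{ekks}, put
\[
 \widehat\ell_s(x)=\frac1k\sum_{i=1}^n\ind\bigl\{\mathrm{rk}_i(s_j)>n+\tfrac12-kx_j\text{ for some }j\bigr\}.
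\]
Fix $q\ge2$. For a field $Z$ with functions $\ell_s$, define the criterion
\[
 \Delta_n(Z)=\max_{s\in\GG_n^q}\ \sup_{x\in[0,1]^q}|\widehat\ell_s(x)-\ell_s(x)| .
\]

\begin{thm}[Consistency]\label{thm:stat}
Let $\mathcal{Z}$ be the class of all fields or the class of all stationary fields, and let $Z^X\in\mathcal{Z}$. Assume that
\begin{itemize}
\item[(C4)] the convergence in \eqref{eq:doa} is uniform over $q$-tuples of sites and $x\in[0,1]^q$;
\item[(C5)] $k\to\infty$, $k/n\to0$ and $\log d_n=o(k)$.
\end{itemize}
\begin{enumerate}
\item[(i)] Suppose that $Z^X$ is determined in $\mathcal{Z}$ by its margins of order $q$. Let $\widetilde Z_n\in\mathcal{Z}$, with functions $\widetilde\ell^{\,n}_s$, satisfy $\Delta_n(\widetilde Z_n)\le\inf_{\mathcal{Z}}\Delta_n+1/n$. If $s(n)$ lists all points of $\GG_n$ in a fixed bounded region, then
\[
 \sup\Bigl\{\bigl|\widetilde\ell^{\,n}_{s(n)}(x)-\ell^X_{s(n)}(x)\bigr|:x\ge0,\ \textstyle\sum_jx_j\le1\Bigr\}\to0
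\]
in outer probability.
\item[(ii)] Let $\{Z_\theta:\theta\in\Theta\}\subset\mathcal{Z}$, with $\Theta\subset\RR^p$ compact. Suppose that each $Z_\theta$ is determined in $\mathcal{Z}$ by its margins of order $q$, and that its $q$-variate functions $\ell_s(x;\theta)$ are continuous in $(s,x,\theta)$. If $Z^X$ belongs to the family, then $\inf_\theta\Delta_n(Z_\theta)\to0$ in probability. Otherwise $\Pr[\inf_\theta\Delta_n(Z_\theta)>\eps]\to1$ for some $\eps>0$.
\end{enumerate}
\end{thm}

In (i) the minimization uses no model, and the number of sites in $s(n)$ may tend to infinity. In (ii) the alternatives are all other members of $\mathcal{Z}$. One may take $q=3$ for the processes of Theorem~\ref{thm:triples}, and $q=2$ with the stationary class for those of Theorem~\ref{thm:pairs}. The theorem provides neither a rate nor an algorithm for the minimization.

\appendix

\section{Proofs}\label{sec:proofs}

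Let $T\subset\RR^m$ be countable. An \emph{exceedance indicator} is a function $y\mapsto\ind\{y(s)>u\}$ on $E_T$, where $s\in T$ and $u>0$.

\begin{lem}\label{lem:flat}
Let $\nu$ and $\nu'$ be measures on $E_T$ such that $\int a_1a_2a_3\diff\nu=\int a_1a_2a_3\diff\nu'<\infty$ for all exceedance indicators $a_1,a_2,a_3$. If the exceedance indicators span a dense subspace of $L^2(\nu)$, then $\nu=\nu'$.
\end{lem}

\begin{proof}
Taking $a_3=a_2$ shows that the exceedance indicators have the same inner products under both measures. The identity on their span thus extends to an isometry $U:L^2(\nu)\to L^2(\nu')$. For an exceedance indicator $a$, the equality
\[
 \int a\,(Ub)(Ub')\diff\nu'=\int abb'\diff\nu
\]
holds for $b,b'$ in the span, and by continuity for all $b,b'\in L^2(\nu)$. Using it with $b'=b$ and with $b'=ab$, and recalling that $a^2=a$, we get
\[
 \int\{a\,Ub-U(ab)\}^2\diff\nu'=\int ab^2\diff\nu-2\int ab^2\diff\nu+\int ab^2\diff\nu=0 .
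\]
So $U(ab)=a\,Ub$. By induction, $U$ maps each finite product of exceedance indicators to itself. As $U$ preserves norms, $\nu$ and $\nu'$ agree on finite intersections of the sets $\{y(s)>u\}$. These form a generating $\pi$-system of sets of finite measure, countably many of which cover $E_T$.
\end{proof}

For an integrable function $f\ge0$, let $\nu_f$ be the image on $E_T$ of $\mathrm{d}c\diff w$ under $(f(s-c)/w)_{s\in T}$.

\begin{lem}\label{lem:dense}
If $T$ is dense, $\int f>0$ and $f$ vanishes at infinity, then the exceedance indicators span a dense subspace of $L^2(\nu_f)$.
\end{lem}

\begin{proof}
It suffices to show that the functions $\ind\{w<xf(s-c)\}$, for $s\in T$ and $x>0$, span a dense subspace of $L^2(\mathrm{d}c\diff w)$. The unitary map $b\mapsto e^{u/2}b(-c,e^u)$ onto $L^2(\mathrm{d}c\diff u)$ turns them into $\sqrt{x}\,\kappa(c+s,u-\log x)$, where
\[
 \kappa(c,u)=e^{u/2}\,\ind\{f(c)>e^u\}.
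\]
Translation is continuous in $L^2$. By Wiener's theorem, it is therefore enough that the Fourier transform $\widehat\kappa$ be nonzero almost everywhere on $\RR^{m+1}$.

Consider the partial transform $\kappa_\xi(u)=e^{u/2}\int_{\{f>e^u\}}e^{-i\xi\cdot c}\diff c$. For almost every $\xi$, it belongs to $L^2(\mathrm{d}u)$ and has Fourier transform $\widehat\kappa(\xi,\cdot)$. If $e^u<\operatorname{ess\,sup}f$, the set $\{f>e^u\}$ is bounded and has positive measure. Then $\xi\mapsto\kappa_\xi(u)$ is real analytic and not identically zero. By Fubini's theorem, $\kappa_\xi$ is a nonzero element of $L^2$ for almost every $\xi$.

Markov's inequality gives $|\kappa_\xi(u)|\le e^{-u/2}\int f$, whence $\int(1+e^{u/2})|\kappa_\xi(u)|^2\diff u<\infty$. So $\widehat\kappa(\xi,\cdot)$ is the boundary function of a nonzero element of the Hardy space $H^2$ of a strip. Such a function vanishes only on a null set.
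\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triples}]
Let $Z'$ have the same margins of order three as $Z_f$. Given finitely many sites, choose a countable dense set $T$ containing them. By \eqref{eq:nu} and Lemmas~\ref{lem:flat} and~\ref{lem:dense}, the exponent measure of $Z'$ on $E_T$ is $\nu_f$.
\end{proof}

For mixtures, we first isolate one shape by looking at few sites.

\begin{lem}\label{lem:cone}
Let $f_1,\dots,f_N\ge0$ be compactly supported and continuous almost everywhere, with positive finite integrals. Suppose that none equals almost everywhere a multiple of a translate of another. Then there are an index $i$ and a set $C$ of functions, defined by scale invariant Borel conditions on their values at $\lfloor\log_2N\rfloor+3$ or fewer sites, such that $\{p:f_j(p+\cdot)\in C\}$ has positive measure for $j=i$ and measure zero for $j\ne i$.
\end{lem}

\begin{proof}
Let $S_j$ be the support of the measure $f_j(s)\diff s$, and let $h$ be a longest vector in $\bigcup_j(S_j-S_j)$. For each $j$ there is at most one point $p_j\in S_j$ with $p_j+h\in S_j$. Indeed, two such points $p\ne p'$ would give vectors $h\pm(p-p')$ in $S_j-S_j$, one of which is longer than $h$.

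Put $D_j(h')=\{p:f_j(p)>0,\ f_j(p+h')>0\}$. If $h\in S_j-S_j$, the integral of $|D_j(h')|$ over every neighbourhood of $h$ is positive. Hence there is a sequence $h_n\to h$ along which $J=\{j:|D_j(h_n)|>0\}$ is constant and non-empty. By compactness, for $j\in J$ the point $p_j$ exists and, up to null sets, the sets $D_j(h_n)$ lie in balls shrinking to $p_j$.

For $j\in J$, let $g_j=f_j(p_j+\cdot)$. The set $\Gamma$ of common continuity points of these functions has full measure. Choose $t_0\in\Gamma$ such that $J_0=\{j\in J:g_j(t_0)>0\}$ has the largest possible size. The $g_j$ with $j\in J_0$ are positive near $t_0$. By maximality, those with $j\in J\setminus J_0$ vanish almost everywhere near $t_0$.

The functions $g_j/g_j(t_0)$, $j\in J_0$, are distinct on $\Gamma$. As long as more than one remains, choose a point of $\Gamma$ where they do not all agree, and keep a smallest class of functions with a common value there. Each step at least halves their number. We obtain sites $t_1,\dots,t_l$, with $l\le\lfloor\log_2N\rfloor$, and an index $i\in J_0$ whose normalized values at these sites are shared by no other index in $J_0$. Let $C$ be the set of functions $y$ such that
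\[
 y(0)>0,\quad y(h_n)>0,\quad y(t_0)>0,\quad
 \Bigl|\frac{y(t_r)}{y(t_0)}-\frac{g_i(t_r)}{g_i(t_0)}\Bigr|<\eps\quad(r=1,\dots,l).
\]
By continuity of the $g_j$ at $t_0,\dots,t_l$, this set has the required property if $\eps$ is small and $n$ is then taken large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixtures}]
Absorb the mixing probabilities into the shapes, and merge shapes that are multiples of translates of each other. The exponent measure is then $\sum_j\nu_{f_j}$, with at most $N$ functions $f_j$ as in Lemma~\ref{lem:cone}. Let $T$ be a countable dense subgroup of $\RR^m$ that contains a prescribed finite set, as well as the sites given by that lemma for every non-empty subfamily of the $f_j$. Put $q=\lfloor\log_2N\rfloor+6$.

We show by induction on the size of an index set $I$ that a measure $\nu'$ on $E_T$ equals $\sum_{j\in I}\nu_{f_j}$ if both give the same integral to every product of $q$ exceedance indicators. This is clear for $I=\varnothing$. In general, the hypothesis implies that the two measures agree on all sets that depend on $q$ sites and force a positive value at one of them.

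Take $i$ and $C$ from Lemma~\ref{lem:cone} for the subfamily $I$, and let $C_t=\{y\in E_T:y(t+\cdot)\in C\}$ for $t\in T$. Then $\nu_{f_j}(C_t)=0$ for $j\in I\setminus\{i\}$, and $C_t$ depends on at most $q-3$ sites. So the restrictions of $\nu'$ and $\nu_{f_i}$ to $C_t$ give the same integral to every product of three exceedance indicators. Density in $L^2$ is preserved under restriction of the measure. By Lemmas~\ref{lem:flat} and~\ref{lem:dense}, the two restrictions are equal.

The translates of a set of positive Lebesgue measure by a dense set cover almost all of $\RR^m$. Hence $C_*=\bigcup_tC_t$ carries $\nu_{f_i}$, and the restriction of $\nu'$ to $C_*$ is $\nu_{f_i}$. The induction hypothesis for $I\setminus\{i\}$ applies to the restriction of $\nu'$ to the complement of $C_*$. This proves the first assertion.

For the second, let $l=\lfloor\log_2N\rfloor$ and use the functions $\eta_I$ defined after Theorem~\ref{thm:triples}. Sum the measures $\nu_{\eta_I}$ over the subsets $I$ of $\{0,\dots,l\}$ of even size, and separately over those of odd size. Each sum has at most $2^l\le N$ nonzero terms. In both parity classes, any $l$ of the membership indicators of $I$ are uniformly distributed on $\{0,1\}^l$. For a given storm centre, the values at $l$ sites involve at most $l$ of these indicators. After normalization by a common constant, the two sums thus define mixed storm processes with the same margins of order $l$. However, $R_{0,e,\dots,le}(1,\dots,1)$ is positive only for the class that contains $\{0,\dots,l\}$.
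\end{proof}

We turn to pairs. The next lemma belongs to the theory of dissipative max-stable fields \citep{dombry}. We include a proof of the form we need.

\begin{lem}\label{lem:m3}
A stationary field with $A(Z)<\infty$ is a mixed storm process.
\end{lem}

\begin{proof}
Fix a site $s$. We have $\EE\int\min\{W(s),W(t)\}\diff t=A(Z)$. So, almost surely on $\{W(s)>0\}$, all sets $\{W\ge u\}$ with $u>0$ have finite volume. On the same event, $\{W>0\}$ has positive volume almost surely. Indeed, $\EE[W(t);|\{W>0\}|=0]$ vanishes for almost every $t$, and hence for every $t$ by $L^1$-continuity.

For paths with these two properties, let $u^*$ be the largest $u$ such that $|\{W\ge u\}|\ge\min(1,|\{W>0\}|/2)$. Let $\pi(W,\cdot)$ be the uniform probability density on $\{W\ge u^*\}$, and put $\pi=0$ for other paths. The kernel $\pi$ is invariant under scaling of $W$, commutes with translations, and vanishes where $W$ does.

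By stationarity of the exponent measure, the finite-dimensional laws of $W(c+\cdot)/W(c)$ under $W(c)\diff\Pr$ do not depend on $c$. For a measurable process, these laws also determine the joint law of finitely many values and of the volumes of the level sets. Therefore
\[
 \ell_s(x)=\int\EE\bigl[\pi(W,c)\max_jx_jW(s_j)\bigr]\diff c
 =\EE\Bigl[\pi(W,0)\int\max_jx_jW(s_j-c)\diff c\Bigr].
\]
The case of one site shows that $\pi(W,0)(\int W)\diff\Pr$ is a probability measure. Under it, $F=W/\int W$ satisfies \eqref{eq:m3}.
\end{proof}

\begin{lem}\label{lem:sobolev}
If a mixed storm process has a centred slope law $\lambda$, then $F\in W^{1,1}$ almost surely and $\EE\int|\nabla F|<\infty$. Consequently $\nabla F(S)/F(S)$ has law $\lambda$.
\end{lem}

\begin{proof}
Fix $h$ and let $D_\tau=\{F(\cdot+\tau h)-F\}/\tau$. The quotient in \eqref{eq:slope} equals $b+\EE\int(D_\tau-bF)_+$. Apply \eqref{eq:slope} with $b$ and with $-b$, and use $\int D_\tau=0$. This gives, for $b\ge0$,
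\[
 \lim_{\tau\downarrow0}\EE\int(|D_\tau|-bF)_+=\int(|h\cdot p|-b)_+\,\lambda(\mathrm{d}p).
\]
The right-hand side tends to zero as $b\to\infty$. The expectation on the left is the distance in $L^1(\Pr\otimes\mathrm{d}s)$ from $D_\tau$ to the set of functions dominated by $bF$. By the Dunford--Pettis theorem, $D_\tau$ converges weakly in that space along some sequence $\tau\downarrow0$. Test against products of indicators of events and members of a countable dense set of test functions. It follows that the limit is almost surely the weak derivative of $F$ in direction $h$. Let $h$ run through a basis.
\end{proof}

From here until the end of the proof of Theorem~\ref{thm:pairs}, let $m\ge2$ and rescale $K$ so that $|K|=1$. For a random density $F$, define
\[
 r_F(t)=|\{F>t\}|^{1/m},\qquad y(r)=\inf\{t>0:r_F(t)\le r\},\qquad g(r)=\EE y(r).
\]
Then $y(r)>t$ if and only if $r_F(t)>r$. The function $y(\norm{\cdot}_K)$ is equimeasurable with $F$, and $y(r)\le r^{-m}$. Given $F$, we can therefore couple a point $S$ with density $F$ and a radius $\varrho$ with density $mr^{m-1}y(r)$ so that $F(S)=y(\varrho)$. Unconditionally, $\varrho$ has density $mr^{m-1}g(r)$. Let $\varrho_0$ have density $mr^{m-1}\phi(r)$. By the layer cake formula,
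\begin{equation}\label{eq:area}
 A(Z)=\EE\int_0^\infty r_F(t)^{2m}\diff t=2\,\EE\varrho^m,\qquad A(Z_f)=2\,\EE\varrho_0^m .
\end{equation}

Suppose now that $f$ satisfies (C1) or (C2), and that the mixed storm process $Z$ has the slope law of $Z_f$. That law is centred, so Lemma~\ref{lem:sobolev} applies. Put $r_1=\sup\{r:\phi(r)>0\}$, and let $\sigma$ be the right derivative of $-\log\phi$ on $(0,r_1)$. Let $h_K$ be the support function of $K$. Since $h_K(\nabla\norm{\cdot}_K)=1$ almost everywhere,
\begin{equation}\label{eq:Y}
 Y\coloneqq h_K\bigl(-\nabla F(S)\bigr)/F(S)\eqd\sigma(\varrho_0).
\end{equation}

For a set $E$ of finite perimeter, let $P_K(E)$ be the integral of $h_K$ of the outer normal over the reduced boundary of $E$. Wulff's inequality states that $P_K(E)\ge m|E|^{1-1/m}$ when $0<|E|<\infty$. Equality holds only if $E$ is, up to a null set, a translate of a positive multiple of $K$ \citep{fonseca,figalli}.

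We have $\{F(S)<y(r)\}\subset\{\varrho>r\}\subset\{F(S)\le y(r)\}$, and $\nabla F=0$ almost everywhere on $\{F=y(r)\}$. The coarea formula and Wulff's inequality thus give, for $r>0$,
\begin{equation}\label{eq:wulff}
 \EE[Y\ind\{\varrho>r\}\mid F]=\int_0^{y(r)}P_K(\{F>t\})\diff t\ge\int_0^{y(r)}m\,r_F(t)^{m-1}\diff t=\mathcal{L}y(r),
\end{equation}
where $\mathcal{L}$ is the linear operator
\[
 \mathcal{L}y(r)=mr^{m-1}y(r)+m(m-1)\int_r^\infty t^{m-2}y(t)\diff t .
\]
Integrating over all levels instead, we get $\EE Y\ge(m-1)\EE\varrho^{-1}$. Both inequalities are equalities for $F=f$. By \eqref{eq:Y},
\begin{equation}\label{eq:inverse}
 \EE\varrho^{-1}\le\EE\varrho_0^{-1}<\infty .
\end{equation}

\begin{lem}\label{lem:rigid}
In this setting, if $\varrho\eqd\varrho_0$, then $F$ is almost surely a translate of $f$.
\end{lem}

\begin{proof}
Equality holds in \eqref{eq:inverse}. So, almost surely, almost every level set of $F$ of positive volume attains equality in Wulff's inequality, and \eqref{eq:wulff} is an equality for all $r$. Since $g=\phi$ almost everywhere, taking expectations gives
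\[
 \EE[Y\ind\{\varrho>r\}]=\mathcal{L}\phi(r)=\EE[\sigma(\varrho)\ind\{\varrho>r\}]
\]
for almost every $r$. Hence $\EE[Y\mid\varrho]=\sigma(\varrho)$, which has the same law as $Y$ by \eqref{eq:Y}. Jensen's inequality for the strictly convex function $\sqrt{1+x^2}$ forces $Y=\sigma(\varrho)$ almost surely.

Now $y=0$ beyond $r_1$ almost surely, and \eqref{eq:wulff} reads
\[
 \mathcal{L}y(r)=\int_r^{r_1}\sigma(t)\,mt^{m-1}y(t)\diff t,\qquad 0<r<r_1 .
\]
Thus $y$ is locally absolutely continuous on $(0,r_1)$, with $y'=-\sigma y$. So $y/\phi$ is constant there, and normalization gives $y=\phi$.

It remains to show that the level sets are concentric. The function $\phi$ has a locally Lipschitz inverse on $(0,\phi(0))$. From $Y=\sigma(\varrho)$ and $F(S)=\phi(\varrho)$ we obtain
\[
 h_K(-\nabla F)=-\phi'(\phi^{-1}(F))\qquad\text{almost everywhere on }\{0<F<\phi(0)\}.
\]
Take two levels $\phi(r)>\phi(r')$ in $(0,\phi(0))$ for which $\{F>\phi(r)\}=c+rK$ and $\{F>\phi(r')\}=c'+r'K$ up to null sets. Truncate $F$ to the interval $[\phi(r'),\phi(r)]$ and apply $\phi^{-1}$. By the chain rule, the resulting function $u$ satisfies $h_K(\nabla u)\le1$ almost everywhere. It therefore has a continuous version with $u(s+z)\le u(s)+\norm{z}_K$ for all $s,z$.

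As $u=r$ on $c+rK$, we get $u<r'$ in the interior of $c+r'K$. Thus $c+r'K\subset c'+r'K$, and so $c=c'$. Almost all level sets have the same centre $c$, and $F=f(\cdot-c)$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
We may assume that $A(Z)<\infty$. By Lemma~\ref{lem:m3} we are then in the setting above. For $r>0$, define
\begin{align*}
 M(r)&=\Pr[\varrho>r]-\Pr[\varrho_0>r],\\
 B(r)&=\int_r^\infty\frac{M(t)}{t^2}\diff t=\EE\Bigl(\frac1r-\frac1\varrho\Bigr)_+-\EE\Bigl(\frac1r-\frac1{\varrho_0}\Bigr)_+ .
\end{align*}
We claim that $B\ge0$.

Let $0<r<r_1$. By \eqref{eq:wulff},
\[
 \EE\{Y-\sigma(r)\}_+\ge\EE[\{Y-\sigma(r)\}\ind\{\varrho>r\}]\ge\mathcal{L}g(r)-\sigma(r)\Pr[\varrho>r].
\]
Under (C1), $\sigma$ is non-decreasing. By \eqref{eq:Y}, the left-hand side therefore equals $\mathcal{L}\phi(r)-\sigma(r)\Pr[\varrho_0>r]$. Moreover, $\mathcal{L}(g-\phi)=-M'+(m-1)(M/r-B)$ almost everywhere. With $w(r)=r^{m-1}\phi(r)$, we conclude that
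\begin{equation}\label{eq:ode}
 w\,\Bigl(\frac Mw\Bigr)'=M'-\Bigl(\frac{m-1}r-\sigma\Bigr)M\ge-(m-1)B
 \qquad\text{almost everywhere on }(0,r_1).
\end{equation}

The function $B$ is continuously differentiable and tends to zero at infinity. By \eqref{eq:inverse}, $B(0+)=\EE\varrho_0^{-1}-\EE\varrho^{-1}\ge0$. If $r_1<\infty$, then $M\ge0$, and hence $B\ge0$, on $[r_1,\infty)$. So if the claim failed, $B$ would attain a negative minimum at some $r_*\in(0,r_1)$. At that point $M(r_*)=-r_*^2B'(r_*)=0$. By \eqref{eq:ode}, the locally absolutely continuous function $M/w$ would be strictly increasing near $r_*$. Then $M>0$ and $B'<0$ immediately to the right of $r_*$, contradicting minimality. This proves the claim.

Since $\int_0^\infty r^m(1/r-1/\varrho)_+\diff r=\varrho^m/\{m(m+1)\}$, equation \eqref{eq:area} yields
\[
 A(Z)-A(Z_f)=2m(m+1)\int_0^\infty r^mB(r)\diff r\ge0 .
\]
Equality forces $B=0$ and hence $M=0$. Lemma~\ref{lem:rigid} and \eqref{eq:m3} then give $Z\eqd Z_f$.
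\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
We use Theorem~2 of \citet{cek}. It states that a centred probability measure not supported in a hyperplane is the image of $e^{-\psi(s)}\diff s$ under $\nabla\psi$, for a convex function $\psi:\RR^m\to(-\infty,\infty]$ that is essentially continuous. This means that $\psi$ is lower semicontinuous and that its discontinuities form a set of $(m-1)$-dimensional measure zero. Such a $\psi$ is unique up to translation.

The theorem applies to $\lambda$. Translate $f=e^{-\psi}$ so that its mean is zero. By uniqueness, $f$ is rotation invariant. Its discontinuity set is then empty or a sphere of positive radius, and the latter is excluded. So $f$ satisfies \eqref{eq:shape} and (C1). As $\lambda$ is symmetric, it is the slope law of $Z_f$. Apply Theorem~\ref{thm:ineq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $Z$ be stationary with the same pairs as $Z_f$. Under (C1), Theorem~\ref{thm:ineq} gives the result. In the other cases, $Z$ is a mixed storm process by Lemma~\ref{lem:m3}. Write $\bar y(v)=y(v^{1/m})$ and $\bar\phi(v)=\phi(v^{1/m})$. Integrate $R_{0,h}(x,1)$ over $h$ for both fields. By equimeasurability, for every $x>0$,
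\begin{equation}\label{eq:mass}
 \EE\iint\min\{x\bar y(v),\bar y(v')\}\diff v\diff v'=\iint\min\{x\bar\phi(v),\bar\phi(v')\}\diff v\diff v'<\infty .
\end{equation}

\emph{Case (C2).} Put $V=\varrho^m$ and $V_0=\varrho_0^m$. Given $F$, the density of $V$ is $\bar y$, and $\EE V=\EE V_0$ by \eqref{eq:area}. Let $\zeta>1$ and $x=\zeta^\beta$. Bound the minimum on the left of \eqref{eq:mass} by $x\bar y(v)$ where $x\bar\phi(v)<\bar\phi(v')$, and by $\bar y(v')$ elsewhere. This bound is exact for $\bar y=\bar\phi$. Since $\bar\phi(v)$ is proportional to $(a+v)^{-\beta}$, integration gives $\EE\Psi(V)\ge\EE\Psi(V_0)$, where
\[
 \Psi(v)=\frac x\zeta\,\{v-a(\zeta-1)\}_++\zeta(a+v)-a .
\]
The means are equal and $\zeta>1$ is arbitrary. Hence $\EE(z-V)_+\ge\EE(z-V_0)_+$ for all $z>0$. On the other hand,
\[
 v^{-1/m}=\frac{m+1}{m^2}\int_0^\infty(z-v)_+\,z^{-2-1/m}\diff z,
\]
and $\EE V^{-1/m}\le\EE V_0^{-1/m}$ by \eqref{eq:inverse}. It follows that $\EE(z-V)_+=\EE(z-V_0)_+$ for all $z$. So $V\eqd V_0$, and Lemma~\ref{lem:rigid} applies.

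\emph{Case (C3).} After an area preserving linear map, $K$ is a disc. Consider the probability measure $Q=|\{F>t\}|\diff t\diff\Pr$ on pairs $(F,t)$ with $t>0$, and let $Q_0$ be its counterpart for $F=f$. For $x\ge1$, let $V$ and $V'$ be the areas of $\{F>t\}$ and $\{F>t/x\}$, and let $c$ and $c'$ be their centroids. Let $J$ and $J'$ be $2\pi$ times the mean squared distance to the centroid over the respective sets. A disc uniquely minimizes this quantity for a given area. Thus $J\ge V$ and $J'\ge V'$, with equality only for discs. By the layer cake formula,
\begin{align}
 \int R_{0,h}(x,1)\diff h&=\EE_QV'=\EE_{Q_0}V'\eqqcolon\mu_x,\label{eq:first}\\
 2\pi\int|h|^2R_{0,h}(x,1)\diff h&=\EE_Q\bigl[V'(J+J'+2\pi|c-c'|^2)\bigr]=\EE_{Q_0}[V'(V+V')].\label{eq:second}
\end{align}
The right-hand sides are finite, which also shows that the centroids exist. Taking $x=1$ gives $\EE_QV=\EE_{Q_0}V$ and $\EE_QV^2\le\EE_{Q_0}V^2$. Since $V'(V+V')=(V'+V/2)^2-V^2/4$, equations \eqref{eq:first} and \eqref{eq:second} imply
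\begin{equation}\label{eq:var}
 \EE_Q[V'(J-V)]+\Var_Q(V'+V/2)\le\Var_{Q_0}(V'+V/2).
\end{equation}

Let $\rho(u)=|\{f>e^{-u}\}|^{1/2}$. By (C3), $\rho(u)\to\infty$ and $\rho(u+1)-\rho(u)\to0$ as $u\to\infty$. Hence, for fixed $v$, the difference $\rho(u+v)-\rho(u)$ tends to zero, and it is bounded uniformly in $u$ by a constant times $1+|v|$. Under $Q_0$, the variable $U=-\log t$ is bounded below and has density $e^{-u}\rho(u)^2$, so all its moments are finite. Also $V'=\rho(U+\log x)^2$ under $Q_0$. By dominated convergence, as $x\to\infty$,
\[
 \EE_{Q_0}\{V'-\rho(\log x)^2\}^2=o\bigl(\rho(\log x)^2\bigr).
\]
Thus $\mu_x\sim\rho(\log x)^2\to\infty$, and the right-hand side of \eqref{eq:var} is $o(\mu_x)$. The second term on the left now shows that $V'/\mu_x\to1$ in $Q$-probability. The first term and Fatou's lemma give $\EE_Q(J-V)=0$. So almost every level set of $F$ is a disc.

By scaling, $\int|h|^{2\tau}R_{0,h}(1,1)\diff h=C_\tau\EE_QV^{1+\tau}$ for every real $\tau>0$, where $C_\tau>0$ depends only on $\tau$. The same holds for $Q_0$, with finite values. By uniqueness of Mellin transforms, $V$ has the same law under $Q$ and $Q_0$. Since $g(r)=\EE_Q[V^{-1}\ind\{V>r^2\}]$, we get $g=\phi$ almost everywhere.

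Equation \eqref{eq:mass} is therefore a case of equality in Jensen's inequality. For almost every $(v,v')$ and every rational $x$ with $x\bar\phi(v)\le\bar\phi(v')$, it forces $x\bar y(v)\le\bar y(v')$ almost surely. Hence $\bar y(v)/\bar\phi(v)\le\bar y(v')/\bar\phi(v')$. By symmetry and normalization, $y=\phi$ almost everywhere, almost surely. Now $(V,V')$ has the same law under $Q$ and $Q_0$, and \eqref{eq:second} gives $\EE_Q[V'|c-c'|^2]=0$ for every $x\ge1$. By Fubini's theorem, almost all level sets are concentric. So $F$ is almost surely a translate of $f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:br}]
After a linear change of coordinates, $\gamma(h)=|h|^\alpha$. The corresponding spectral density is a positive multiple of $|\xi|^{-m-\alpha}$. Let $\eta\ge0$ be smooth and nonzero, with support of diameter less than one, and let $\mathsf{N}$ be Gaussian white noise. After multiplying $\eta$ by a small constant, the spectral density of $\eta*\mathsf{N}$ is everywhere below that of $G$. We may therefore take
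\[
 W(s)=W_0(s)\exp\{(\eta*\mathsf{N})(s)-\norm{\eta}_2^2/2\},
\]
where $W_0$ is independent of $\mathsf{N}$ and generates another Brown--Resnick process.

Fix an integer $r>2^mq$. Tile $\RR^m$ periodically by rows of $r$ unit cubes. Independently for each row, give the noise on that row the density $1+\prod_C\operatorname{sign}\mathsf{N}(C)$ with respect to white noise, the product being over the cubes $C$ of the row. Shift the tiling by a vector that is uniform over one row, and call the result $\mathsf{N}'$. Define $W'$ as $W$, with $\mathsf{N}'$ in place of $\mathsf{N}$.

The process $\eta*\mathsf{N}'$ is stationary and independent of $W_0$. Conditioning on it shows that $W'$ generates a stationary max-stable field. Given the shift, $\mathsf{N}'$ is white noise on any union of fewer than $r$ cubes. As $q$ sites involve at most $2^mq$ cubes, the two fields have the same margins of order $q$.

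The quantity $\EE\prod_{j=1}^dW(s_j)^{1/d}$ equals $\nu\{y:\prod_jy(s_j)>1\}$, so it depends only on the law of the field. Put $\kappa=d^{-1}\sum_j\eta(s_j-\cdot)$. By the Cameron--Martin formula, replacing $W$ by $W'$ multiplies this quantity by
\[
 \EE\prod_{\text{rows}}\Bigl[1+\prod_C\Bigl\{2\Phi\Bigl(\int_C\kappa\Bigr)-1\Bigr\}\Bigr],
\]
where $\Phi$ is the standard normal distribution function and the expectation is over the shift. Every factor is at least one. Choose the sites so that $\kappa>0$ on a region containing a whole row for every shift. The expectation then exceeds one, so the laws differ.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
We first show that $\Delta_n(Z^X)\to0$ in probability. Fix $s\in\GG_n^q$ and $x\in[0,1]^q$. Let $I_j$ be the set of indices $i$ with $1-H_{s_j}(X_i(s_j))\le kx_j/n$. This set and the set selected by the ranks at $s_j$ are nested. Therefore
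\[
 \Bigl|\widehat\ell_s(x)-\frac1k\,\#\bigcup_jI_j\Bigr|\le\sum_j\Bigl|\frac{\#I_j}k-x_j\Bigr|+\frac qk .
\]
All counts here are binomial with mean at most $qk$. By Bernstein's inequality, each differs from its mean by more than $\eps k$ with probability at most $2e^{-ck}$, where $c>0$ depends only on $\eps$ and $q$. Take a union bound over the $d_n^q$ tuples and a fixed finite grid of values of $x$. Conditions (C4) and (C5), monotonicity of $\widehat\ell_s$ and the Lipschitz property of $\ell^X_s$ give the convergence.

Let $D_n(Z)$ be defined as $\Delta_n(Z)$, with $\ell^X$ in place of $\widehat\ell$. Then $|\Delta_n(Z)-D_n(Z)|\le\Delta_n(Z^X)$ for all $Z$.

(i) We have $D_n(\widetilde Z_n)\le2\Delta_n(Z^X)+1/n$. It thus suffices to prove the conclusion for deterministic fields $Z_n\in\mathcal{Z}$, with functions $\ell^n_s$, along any subsequence on which $D_n(Z_n)\to0$.

Let $\pi_n$ map each site to a nearest point of $\GG_n$. Since $q\ge2$, inequality \eqref{eq:lip} shows that for each $d$ the functions $(s,x)\mapsto\ell^n_{\pi_ns_1,\dots,\pi_ns_d}(x)$ are asymptotically equicontinuous on compact sets. Every subsequence has a further one along which they converge locally uniformly for all $d$. Limits of stable tail dependence functions are again such functions, and the limiting family is consistent. It defines a field with the same margins of order $q$ as $Z^X$.

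If the $Z_n$ are stationary, so is the limit. Indeed, $\pi_ns_j+\pi_nh$ belongs to $\GG_n$ for large $n$ and tends to $s_j+h$, and \eqref{eq:lip} applies. The limit therefore lies in $\mathcal{Z}$ and has the law of $Z^X$. So the whole sequence converges to $\ell^X$.

Finally, take a finite $\delta$-net $t_1,\dots,t_r$ of the bounded region. Move each site of $s(n)$ to $\pi_nt_j$, where $t_j$ is a nearest point of the net. By \eqref{eq:lip} and $\sum_jx_j\le1$, this changes $\ell^n$ and $\ell^X$ by at most $\omega(\delta)+o(1)$, where $\omega(\delta)\to0$ as $\delta\downarrow0$. The resulting expressions are $r$-variate stable tail dependence functions, evaluated at a common point of $[0,1]^r$. Their difference tends to zero uniformly. Let $\delta\downarrow0$.

(ii) The first assertion follows from $\Delta_n(Z^X)\to0$. For the second, suppose that $D_n(Z_{\theta_n})\to0$ along a subsequence. By compactness we may assume that $\theta_n\to\theta$. By continuity, $Z_\theta$ and $Z^X$ have the same margins of order $q$, and hence the same law. So if $Z^X$ is not in the family, then $\liminf_n\inf_\theta D_n(Z_\theta)>0$, and the assertion follows.
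\end{proof}

\renewcommand\refname{REFERENCES}
\begin{thebibliography}{99}
\small

\bibitem[Alvino et~al.(1997)]{alvino}
Alvino, A., V.~Ferone, G.~Trombetti and P.-L.~Lions (1997). Convex symmetrization and applications. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 14, 275--293.

\bibitem[arXiv:2612.44673(2026)]{hrbs}
arXiv:2612.44673 (2026). H\"usler--Reiss meet Black--Scholes. Preprint.

\bibitem[Averkov and Bianchi(2009)]{averkov}
Averkov, G. and G.~Bianchi (2009). Confirmation of Matheron's conjecture on the covariogram of a planar convex body. \emph{J. Eur. Math. Soc.} 11, 1187--1202.

\bibitem[Brothers and Ziemer(1988)]{brothers}
Brothers, J.~E. and W.~P. Ziemer (1988). Minimal rearrangements of Sobolev functions. \emph{J. Reine Angew. Math.} 384, 153--179.

\bibitem[B\"ucher et~al.(2026)]{bucher}
B\"ucher, A., Y.~Choi, K.~Effertz and S.~Volgushev (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

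\bibitem[Carlen and Loss(1993)]{carlen}
Carlen, E.~A. and M.~Loss (1993). Sharp constant in Nash's inequality. \emph{Int. Math. Res. Not.} 1993, 213--215.

\bibitem[Castruccio et~al.(2016)]{castruccio}
Castruccio, S., R.~Huser and M.~G. Genton (2016). High-order composite likelihood inference for max-stable distributions and processes. \emph{J. Comput. Graph. Statist.} 25, 1212--1229.

\bibitem[Cordero-Erausquin and Klartag(2015)]{cek}
Cordero-Erausquin, D. and B.~Klartag (2015). Moment measures. \emph{J. Funct. Anal.} 268, 3834--3866.

\bibitem[Curto and Fialkow(1996)]{curto}
Curto, R.~E. and L.~A. Fialkow (1996). Solution of the truncated complex moment problem for flat data. \emph{Mem. Amer. Math. Soc.} 119, no.~568.

\bibitem[de Haan(1984)]{dehaan}
de Haan, L. (1984). A spectral representation for max-stable processes. \emph{Ann. Probab.} 12, 1194--1204.

\bibitem[de Haan and Pereira(2006)]{dhp}
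de Haan, L. and T.~T. Pereira (2006). Spatial extremes: models for the stationary case. \emph{Ann. Statist.} 34, 146--168.

\bibitem[Dombry and Kabluchko(2017)]{dombry}
Dombry, C. and Z.~Kabluchko (2017). Ergodic decompositions of stationary max-stable processes in terms of their spectral functions. \emph{Stochastic Process. Appl.} 127, 1763--1784.

\bibitem[Einmahl et~al.(2016)]{ekks}
Einmahl, J.~H.~J., A.~Kiriliouk, A.~Krajina and J.~Segers (2016). An M-estimator of spatial tail dependence. \emph{J. R. Stat. Soc. Ser. B} 78, 275--298. arXiv:1403.1975.

\bibitem[Figalli et~al.(2010)]{figalli}
Figalli, A., F.~Maggi and A.~Pratelli (2010). A mass transportation approach to quantitative isoperimetric inequalities. \emph{Invent. Math.} 182, 167--211.

\bibitem[F\"ollmer et~al.(2000)]{follmer}
F\"ollmer, H., C.-T. Wu and M.~Yor (2000). On weak Brownian motions of arbitrary order. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 447--487.

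\bibitem[Fonseca and M\"uller(1991)]{fonseca}
Fonseca, I. and S.~M\"uller (1991). A uniqueness proof for the Wulff theorem. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 119, 125--136.

\bibitem[Huser and Davison(2013)]{huser}
Huser, R. and A.~C. Davison (2013). Composite likelihood estimation for the Brown--Resnick process. \emph{Biometrika} 100, 511--518.

\bibitem[Jaming and Kolountzakis(2003)]{jaming}
Jaming, P. and M.~N. Kolountzakis (2003). Reconstruction of functions from their triple correlations. \emph{New York J. Math.} 9, 149--164.

\bibitem[Kabluchko et~al.(2009)]{kabluchko}
Kabluchko, Z., M.~Schlather and L.~de Haan (2009). Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37, 2042--2065.

\bibitem[Kahle(2010)]{kahle}
Kahle, T. (2010). Neighborliness of marginal polytopes. \emph{Beitr. Algebra Geom.} 51, 45--56.

\bibitem[Lalancette et~al.(2021)]{lalancette}
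Lalancette, M., S.~Engelke and S.~Volgushev (2021). Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. \emph{Ann. Statist.} 49, 2552--2576.

\bibitem[Padoan et~al.(2010)]{padoan}
Padoan, S.~A., M.~Ribatet and S.~A. Sisson (2010). Likelihood-based inference for max-stable processes. \emph{J. Amer. Statist. Assoc.} 105, 263--277.

\bibitem[Smith(1990)]{smith}
Smith, R.~L. (1990). Max-stable processes and spatial extremes. Unpublished manuscript.

\bibitem[Strokorb et~al.(2014)]{strokorb}
Strokorb, K., F.~Ballani and M.~Schlather (2014). Systematic co-occurrence of tail correlation functions among max-stable processes. arXiv:1402.4632.

\bibitem[Torgersen(1991)]{torgersen}
Torgersen, E. (1991). \emph{Comparison of Statistical Experiments}. Cambridge University Press.

\end{thebibliography}

\end{document}
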